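\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\bi}[1]{\textbf{\textit{#1}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\textsc{The Maximin Power of Tests of the Mean Under Cluster Dependence with Clusters of Arbitrary Sizes}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}
{\footnotesize \textsc{Abstract.} This paper studies how much power a valid test of the mean can have when the dependence within clusters is unknown. Kojevnikov and Song (2023) treated two cases: one cluster, which does not permit consistent discrimination of the mean, and two large, asymptotically normal clusters, which do. We give two results that cover all cluster structures and require no central limit theorem. First, suppose that the cluster means have kurtosis at most $\kappa$, or satisfy the analogous bound for any moment of order above two. We show that the maximin power at level $\alpha$, against means at least $\rho$ standard errors above zero, is $\min\{1,\alpha\exp(K_n(\rho)/\kappa)\}$, up to an error that vanishes as $\kappa\to\infty$ uniformly in $\rho$ and in the cluster structure. Here $K_n(\rho)$ is an explicit effective number of clusters. For each fixed $\kappa$, the transition to high power occurs when $K_n(\rho)$ is of order $\kappa\log(1/\alpha)$. Since $K_n(\rho)\le\rho^2$, this yields an impossibility result that persists even when every cluster is negligible. Second, we give necessary and sufficient conditions on the cluster sizes for consistent discrimination and for consistent $\sqrt n$-discrimination, together with the optimal rate.

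\medskip
\noindent\textsc{Key words.} Cluster Dependence; Consistent Discrimination; Maximin Power; Effective Number of Clusters; Self-Normalized Sums}
\end{quote}

\section{Introduction}

A researcher who clusters the data assumes that different clusters are independent and declines to model the dependence inside them. The variance of each cluster mean is then a free parameter, and there is no guarantee that a cluster mean is close to normal, however large the cluster is. It is natural to ask how much power remains available to a test that is valid under so few restrictions, and how the answer depends on the sizes of the clusters.

Most of the literature gives sufficient conditions for particular procedures. \cite{HL19} and \cite{DMN19} developed asymptotic theory for many clusters, under moment conditions and conditions that prevent a few clusters from dominating the variance. \cite{CSS17} proposed an effective number of clusters that governs the behavior of the cluster-robust $t$-statistic. \cite{CSW23} characterized when conventional inference is valid with random cluster sizes, and \cite{Mu20} constructed a test that is more robust to heavy tails. For a small number of large clusters, \cite{IM10} and \cite{CRS17} obtained valid tests from the asymptotic normality or symmetry of within-cluster statistics.

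\cite{KS23} asked instead what can be achieved by any test. They obtained an impossibility result for consistent discrimination of the mean with a single cluster. They also showed that consistent $\sqrt n$-discrimination is possible when two clusters each contain a nonnegligible fraction of the sample and satisfy a central limit theorem. These results leave out the remaining cluster structures and the case of nonnormal cluster means. They also do not say how much power is available at a given distance from the null hypothesis.

Our first and main result determines this power. We assume only that the standardized cluster means have a bounded moment of some order $r>2$. The bound is indexed by a number $\kappa$, which is the maximal kurtosis when $r=4$. We define an effective number of clusters $K_n(\rho)$, which depends only on the cluster sizes and on the distance $\rho$ of the alternatives from the null hypothesis, measured in standard errors of the sample mean. We show that the maximin power at level $\alpha$ equals
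\begin{align}\label{intro}
\min\left\{1,\ \alpha\exp\left(K_n(\rho)/\kappa\right)\right\}+o(1),\quad\text{as }\kappa\to\infty,
\end{align}
uniformly over sample sizes, cluster structures and distances. For each fixed $\kappa$, we locate the value of $K_n(\rho)$ needed for high power up to a factor that depends only on $r$. The power in (\ref{intro}) is attained by a test that caps the weights of the large clusters, removes the largest terms from the weighted sum of cluster means, and self-normalizes.

One consequence is that impossibility is not confined to large clusters. Because $K_n(\rho)\le\rho^2$, reliable detection requires a mean of the order of $\sqrt{\kappa\log(1/\alpha)}$ standard errors, no matter how numerous and small the clusters are. Nothing of this kind happens with i.i.d.\ data, where under the same moment bound the $t$-test is uniformly asymptotically valid and its limiting power does not involve $\kappa$ \citep{Ro04}.

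Our second result closes the gap between the necessary condition and the sufficient condition of \cite{KS23}. For a general family of models, which includes the Gaussian model and the model with bounded kurtosis, there is a critical number $k^*$ such that everything depends on the number of observations outside the $k^*-1$ largest clusters. The mean is consistently $\sqrt n$-discriminated if and only if this number is of order $n$. It is consistently discriminated if and only if this number grows faster than $\sqrt n$. We also find the exact limiting power when there are too few clusters.

Our bounds belong to the line of work started by \cite{BS56}, from whom we take the idea of balancing a mean by a rare, distant value. For sampling from a single population, \cite{DGG25} constructed nonasymptotic confidence intervals under a kurtosis bound, and \cite{HMN26} found the optimal length of intervals, up to constants, under a truncated second moment condition. The preprint \cite{HM27} computes the sample size needed for a bounded confidence interval under a kurtosis bound. Its extremal two-point law is the one in our Lemma \ref{lem:regular}, and its sample sizes agree with the values of $k^*$ reported in Section \ref{sec:disc}, so we do not claim those numbers as new. What Section \ref{sec:disc} adds is the treatment of unequal and unknown scales and distributions, the conditions on the cluster sizes, and the rate. We are not aware of an earlier counterpart of (\ref{intro}), whose proof depends on the clusters having different variances.

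Section 2 describes the model. Section 3 presents the results on maximin power, and Section 4 those on consistent discrimination. Section 5 discusses regression and difference-in-differences designs, and Section 6 concludes. All proofs are collected in the appendix.

\section{Cluster Dependence}

We observe $X_n=[X_{n,1},\dots,X_{n,n}]^\top$, whose entries have finite variances and a common mean $\mu$. A \bi{cluster structure} $\mathcal M_n$ is a known partition of $\{1,\dots,n\}$ into sets $N_{n,1},\dots,N_{n,M_n}$, and the subvectors of $X_n$ that correspond to these sets are independent. We label the clusters so that their sizes satisfy $n_1\ge\dots\ge n_{M_n}$, and write $w_m=n_m/n$. Let $\overline X_{m,n}$ be the average of the observations in cluster $m$. The long run variance $\sigma_{LR}^2$ is the variance of $n^{-1/2}\sum_iX_{n,i}$, so that
\begin{align}\label{lrv}
\frac{\sigma_{LR}^2}{n}=\sum_{m=1}^{M_n}w_m^2\Var(\overline X_{m,n}).
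\end{align}
We measure the distance of a distribution $P$ from the null hypothesis $\mu=0$ by
\[
\Delta(P)=\sqrt n\,\mu/\sigma_{LR}.
\]

By the argument of \cite{BS56}, finite variances alone do not allow a nontrivial test. We restrict only the shapes of the distributions of the cluster means.

\begin{definition}
A \bi{shape class} is a set $\F$ of distributions on $\mathbf R$ with mean zero and variance one. The model $\mathcal P_n(\F)$ consists of all distributions of $X_n$ as above under which, for each $m$, $\Var(\overline X_{m,n})>0$ and the distribution of $(\overline X_{m,n}-\mu)/\Var(\overline X_{m,n})^{1/2}$ belongs to $\F$.
\end{definition}

Both the variances and the shapes may differ across clusters. For $r>2$, let $\F_{r,\kappa}$ be the class of the distributions of random variables $Z$ such that
\begin{align}\label{moment}
\E Z=0,\qquad \E Z^2=1,\qquad \E|Z|^r\le\kappa^{(r-2)/2}.
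\end{align}
Thus $\F_{4,\kappa}$ is the class with kurtosis at most $\kappa$. We always assume that $\kappa\ge3$ and that $\kappa$ is large enough for $\F_{r,\kappa}$ to contain $N(0,1)$. When $r\le4$, the second requirement follows from the first by H\"older's inequality.

Our impossibility results use only \bi{common shock distributions}, that is, distributions generated by
\begin{align}\label{shock}
X_{n,i}=\xi_m+\varsigma_m\varepsilon_i,\qquad i\in N_{n,m},
\end{align}
where the $\varsigma_m$ are positive constants, the $\varepsilon_i$ are standard normal, and all the $\xi_m$ and $\varepsilon_i$ are independent. \cite{KS23} work with such distributions with normal shocks $\xi_m$. We allow the shocks to be skewed.

\section{Maximin Power of Tests of the Mean}

\subsection{The Power Envelope}

A test is a measurable function $\varphi:\mathbf R^n\to[0,1]$. It has level $\alpha$ if $\E_P[\varphi(X_n)]\le\alpha$ for every $P\in\mathcal P_n(\F)$ with $\mu=0$.

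\begin{definition}
The \bi{maximin power} at level $\alpha$ and distance $\rho>0$ is
\[
\beta_n(\rho)=\sup_\varphi\ \inf\left\{\E_P[\varphi(X_n)]:P\in\mathcal P_n(\F),\ \Delta(P)\ge\rho\right\},
\]
where the supremum is over the tests of level $\alpha$.
\end{definition}

Let $D(\omega)=\sum_mw_m(\omega-w_m)_+$. This function is continuous, vanishes for $\omega\le w_{M_n}$, and then increases strictly to infinity.

\begin{definition}\label{def:K}
For $\rho>0$, let $\omega$ be the solution of $D(\omega)=\rho^{-2}$. The \bi{effective number of clusters} at distance $\rho$ is
\[
K_n(\rho)=\sum_{m=1}^{M_n}\pi_m,\quad\text{where}\quad\pi_m=\min\{1,w_m/\omega\}.
\]
\end{definition}

A cluster whose share exceeds $\omega$ counts as one cluster, and a smaller cluster counts in proportion to its size. As $\rho$ goes from $0$ to $\infty$, $K_n(\rho)$ increases from $0$ to $M_n$. Since $D(\omega)\le\omega$ and $K_n(\rho)\le1/\omega$, we always have $K_n(\rho)\le\rho^2$. Solving for $\omega$ also gives
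\begin{align}\label{Ksmall}
K_n(\rho)=\Big(\rho^{-2}+\sum_mw_m^2\Big)^{-1},\quad\text{whenever } w_1\le\rho^{-2}+\sum_mw_m^2.
\end{align}
For instance, $K_n(\rho)=(\rho^{-2}+M_n^{-1})^{-1}$ for clusters of equal size. Unlike the measure of \cite{CSS17}, $K_n(\rho)$ does not involve the unknown covariances. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $r>2$ and $\F=\F_{r,\kappa}$.

(i) For each $\alpha\in(0,1)$,
\[
\lim_{\kappa\to\infty}\ \sup_{n,\,\mathcal M_n,\,\rho}\ \left|\beta_n(\rho)-\min\left\{1,\alpha\exp\left(\frac{K_n(\rho)}{\kappa}\right)\right\}\right|=0.
\]

(ii) There exist an absolute constant $c_0>0$ and a constant $C_r$ depending only on $r$ such that for all $\kappa$, $n$, $\mathcal M_n$, $\rho$ and $\alpha\in(0,1/4]$,
\begin{align*}
\beta_n(\rho)&\le1/2,\quad\ \text{ if } K_n(\rho)\le c_0\,\kappa\log(1/\alpha),\text{ and}\\
\beta_n(\rho)&\ge9/10,\quad\text{if } K_n(\rho)\ge C_r\,\kappa\log(1/\alpha).
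\end{align*}
\end{theorem}

With one cluster, $K_n(\rho)<1$ for all $\rho$, which corresponds to the impossibility result of \cite{KS23}. At the other extreme are the cluster structures with $\sum_mw_m^2\to0$, the condition in their theorem on estimating the long run variance. For these, (\ref{Ksmall}) shows that $K_n(\rho)\to\rho^2$, and we immediately obtain the following.

\begin{corollary}
Let $\F=\F_{r,\kappa}$, and suppose that $\sum_mw_m^2\to0$ as $n\to\infty$. Then for each $t>0$ and $\alpha\in(0,1)$,
\[
\lim_{\kappa\to\infty}\limsup_{n\to\infty}\left|\beta_n(t\sqrt\kappa)-\min\{1,\alpha e^{t^2}\}\right|=0.
\]
\end{corollary}

Hence, with negligible clusters, the distance needed for power near one is $\sqrt{\kappa\log(1/\alpha)}$ to first order in $\kappa$. The reason is that clusters which are negligible in size need not be negligible in variance. The theorem shows that no test can screen out such clusters at a small cost.

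\subsection{Finite Sample Bounds}

We derive Theorem \ref{thm:main} from two explicit inequalities. Let us first describe the test. With $\pi_m$ as in Definition \ref{def:K} and an integer $\ell\ge1$, put
\begin{align}\label{stat}
U_m=\pi_m\overline X_{m,n},\qquad S_\ell=\min_{I:|I|\le\ell}\ \sum_{m\notin I}U_m,\qquad V=\Big(\sum_mU_m^2\Big)^{1/2}.
\end{align}
The statistic $S_\ell$ is the sum of the $U_m$ after removing up to $\ell$ of the largest positive terms. For $\delta,\epsilon\in(0,1)$, let $\psi(\delta)=1-\delta-\delta\log(1/\delta)$, which lies in $(0,1)$, and let
\begin{align}\label{const}
A=\left(\frac{12\,r\log(2/\epsilon)}{(r-2)\delta}\right)^{1/2},\qquad \overline\alpha=\exp\left(-\frac{\psi(\delta)\ell}{\kappa}\right)+\epsilon.
\end{align}
Our test is
\[
\varphi^*=\min\{1,\alpha/\overline\alpha\}\cdot1\{S_\ell>AV\}.
\]

\begin{theorem}\label{thm:finite}
Let $\F=\F_{r,\kappa}$, $\alpha\in(0,1)$, $\rho>0$ and $K=K_n(\rho)$.

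(i) For every $h\ge16K/\kappa$,
\[
\beta_n(\rho)\le\alpha\exp\left(\Big(1+\frac1\kappa\Big)\frac{K+h}{\kappa}\right)+\frac{33K}{\kappa h^2}.
\]

(ii) If $1\le\ell<K$, then $\varphi^*$ has level $\alpha$, and for every $P\in\mathcal P_n(\F)$ with $\Delta(P)\ge\rho$,
\[
\E_P[\varphi^*]\ge\min\{1,\alpha/\overline\alpha\}\left(1-\frac{(1+A)^2}{(\sqrt K-\sqrt\ell)^2}\right).
\]
\end{theorem}

Part (i) is informative for moderate $\kappa$. Take $\alpha=0.05$ and $\rho=3$, where the normal approximation suggests a power of $0.91$. If the kurtosis of the cluster means can be as large as $20$, then $K\le9$ and $h=14$ give $\beta_n(3)<0.25$, for every sample size and every cluster structure.

The idea behind part (i) is as follows. Suppose that the shock $\xi_m$ equals $1/\pi_m$ with probability $\pi_m$ and zero otherwise. Then $\mu=1$, and $\sum_mw_m\xi_m$ has variance $\rho^{-2}$. Adding a mass $\pi_m/\kappa$ at $-\kappa/\pi_m$ and renormalizing turns the law of $\xi_m$ into a mixture of laws allowed under the null hypothesis. So the power against these shocks is at most $\alpha\prod_m(1+\pi_m/\kappa)\le\alpha e^{K/\kappa}$. The difficulty is that the shocks themselves violate (\ref{moment}) when $\pi_m$ is much smaller than $1/\kappa$, which is the typical case with many clusters. We resolve this in Lemma \ref{lem:mix} by spreading part of the mass at zero symmetrically over a geometric sequence of scales. The resulting law is a mixture of permitted laws with mean one. It is still dominated by a multiple of a mixture of permitted laws with mean zero, and its variance has grown only by a factor $1+O(1/\kappa)$.

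\section{Consistent Discrimination of the Mean}\label{sec:disc}

\subsection{The Critical Number of Clusters}

We now fix the shape class and let $n\to\infty$. The following notions are those of \cite{KS23}.

\begin{definition}
Consider sequences of tests with $\limsup_n\E_{P_n}[\varphi_n]\le\alpha$ whenever $P_n\in\mathcal P_n(\F)$ has mean zero for all $n$. The mean is \bi{consistently $\sqrt n$-discriminated} at level $\alpha$ if one such sequence has $\E_{P_n}[\varphi_n]\to1$ whenever $P_n\in\mathcal P_n(\F)$ and $\Delta(P_n)\to\infty$. It is \bi{consistently discriminated} at level $\alpha$ if the same holds with $\Delta(P_n)\to\infty$ replaced by $\liminf_n\Delta(P_n)/\sqrt n>0$.
\end{definition}

Under a distant alternative, the means of the large clusters are positive and nearly equal. What matters is how often this can happen under the null hypothesis. For $k\ge1$, define
\[
a_k=\sup_{F\in\F}P\{Z_1=\dots=Z_k>0\},\quad\text{where } Z_1,\dots,Z_k\text{ are i.i.d.\ with law }F.
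\]
For $\eta>0$, let $T_\eta=\{y\in(0,\infty)^k:\max_jy_j\le(1+\eta)\min_jy_j\}$, and define
\[
a_k(\eta)=\sup P\{(s_1Z_1,\dots,s_kZ_k)\in T_\eta\},\qquad \gamma=\sup_{j\ge1}\ \sup P\{s_1Z_1+\dots+s_jZ_j>0\}.
\]
The unlabeled suprema are over positive constants $s_i$ and independent $Z_i$ with possibly different laws in $\F$.

\begin{definition}\label{def:regular}
A nonempty shape class $\F$ is \bi{regular} if the following hold.

(a) If $Z$ has a law in $\F$ and $\varepsilon$ is an independent standard normal variable, then $tZ+\sqrt{1-t^2}\,\varepsilon$ has a law in $\F$ for every $t\in[0,1]$.

(b) $\gamma<1$.

(c) For every $k\ge1$, $a_k(\eta)\to a_k$ as $\eta\downarrow0$.
\end{definition}

\begin{lemma}\label{lem:regular}
(i) A nonempty, weakly compact shape class of continuous distributions that satisfies (a) is regular, and has $a_k=0$ for $k\ge2$. An example is the Gaussian class $\{N(0,1)\}$.

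(ii) For $\kappa\ge3$, the class $\F_{4,\kappa}$ is regular, and has $a_k=p_\kappa^k$ for $k\ge2$, where
\[
p_\kappa=\frac12\left(1+\sqrt{\frac{\kappa-1}{\kappa+3}}\right).
\]
\end{lemma}

For a regular class, $a_k$ is nonincreasing, $a_1\ge1/2$, and $a_k\le\gamma^k$. So for $\alpha\in(0,1/2)$ the \bi{critical number of clusters}
\[
k^*=\min\{k\ge1:a_k<\alpha\}
\]
is finite and at least two. It equals two in the Gaussian class. At $\alpha=0.05$, it equals $13$ in $\F_{4,3}$ and $32$ in $\F_{4,9}$.

\subsection{Necessary and Sufficient Conditions}

For $k\ge0$, let $\tau_{n,k}=\sum_{m>k}w_m$ be the fraction of the sample outside the $k$ largest clusters, which is zero if $k\ge M_n$.

\begin{theorem}\label{thm:iff}
Suppose that $\F$ is regular, and that $\alpha\in(0,1/2)$ is not one of the numbers $a_k$. Let $\tau_n=\tau_{n,k^*-1}$. Then the following hold at level $\alpha$.

(i) The mean is consistently $\sqrt n$-discriminated if and only if $\liminf_n\tau_n>0$.

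(ii) The mean is consistently discriminated if and only if $\sqrt n\,\tau_n\to\infty$.

(iii) For any sequence $\rho_n>0$, $\beta_n(\rho_n)\to1$ if and only if $\rho_n\tau_n\to\infty$.
\end{theorem}

In the Gaussian class, the conditions in (i) and (ii) are $\limsup_nn_1/n<1$ and $(n-n_1)/\sqrt n\to\infty$. If we retain only the Gaussian value of the kurtosis as an upper bound, then at the $5\%$ level $n_1$ must be replaced by $n_1+\dots+n_{12}$. The theorem follows from the next result, in which $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:steps}
Suppose that $\F$ is regular, $\alpha\in(0,1)$ and $k\ge1$. In each part, $C$ is a constant that depends only on $\F$, $k$, $\alpha$ and $a$.

(i) If $\alpha<a<a_k$, then for all $n$, $\mathcal M_n$ and $\rho>0$,
\[
\beta_n(\rho)\le\Phi\left(\Phi^{-1}(\alpha/a)+C\rho\,\tau_{n,k}\right).
\]

(ii) If $a>a_k$, $a\ge\alpha$ and $\tau_{n,k-1}>0$, then there is a test $\varphi$ of level $\alpha$ such that for all $P\in\mathcal P_n(\F)$ with $\mu>0$,
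\[
\E_P[\varphi]\ge\frac\alpha a\left(1-\frac{C}{\Delta(P)^2\,\tau_{n,k-1}^2}\right).
\]
\end{theorem}

Letting $a$ approach $\max\{a_k,\alpha\}$, we find that
\[
\beta_n(\rho_n)\to\frac{\alpha}{\max\{a_k,\alpha\}},\quad\text{whenever }\rho_n\tau_{n,k}\to0\text{ and }\rho_n\tau_{n,k-1}\to\infty.
\]
For one Gaussian cluster the limit is $2\alpha$, the bound that appears in the proof of Theorem 3.1 of \cite{KS23}.\footnote{In the arXiv version of that paper, the Gaussian submodel is defined with within-cluster correlation $\delta/n_m$ and $\delta\in(0,1]$. Their Theorem 3.1 has to be read with $\delta$ unbounded. If the model consists only of those distributions and $M_n=1$, then $\sigma_{LR}^2\le2\Var(X_{n,1})$, and the usual $t$-test with critical value $\sqrt2\,\Phi^{-1}(1-\alpha)$ is asymptotically valid and consistent. Our proof of Theorem \ref{thm:steps}(i) uses correlations of order $\rho^2/n$.} For two clusters of comparable size with kurtosis at most three, the limit at the $5\%$ level is about $0.08$. Thus the central limit theorem is essential in their Theorem 3.2.

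That theorem can also be recovered from the proof of part (ii). For the Gaussian class and $k=2$, the test rejects when the means of two large clusters fall in $T_\eta$. The sections of $T_\eta$ are intervals, so the size changes by $o(1)$ if these two means are only asymptotically normal, and the power bound uses nothing but variances.

\section{Implications}

\subsection{A Linear Regression Model}

Let $y_i=x_i\theta+u_i$, with a nonrandom scalar regressor and mean zero errors that are independent across clusters. Let $Q_m=\sum_{i\in N_{n,m}}x_i^2>0$, and suppose that the standardized cluster scores $\sum_{i\in N_{n,m}}x_iu_i$ have laws in $\F$. The least squares estimator is $\hat\theta=\sum_mw_m\hat\theta_m$, where $\hat\theta_m$ is the estimator from cluster $m$ and $w_m=Q_m/\sum_jQ_j$. Theorems \ref{thm:main}, \ref{thm:finite} and \ref{thm:steps} hold for tests of $\theta=0$, with these weights and with $\Delta=\theta/\Var(\hat\theta)^{1/2}$. In the proofs, one replaces $\overline X_{m,n}$ by $\hat\theta_m$, $n_m$ by $Q_m$, $n$ by $\sum_jQ_j$, and (\ref{shock}) by $y_i=x_i\xi_m+\varsigma_m\varepsilon_i$. The effective number of clusters can therefore be computed from the design before any outcome is observed.

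\subsection{Difference-in-Differences}

Suppose that treatment is assigned by cluster, and that the changes in the outcome have one common mean in the treated clusters and another in the control clusters. Under parallel trends, the treatment effect is the difference of the two means. Measure it in standard deviations of the difference-in-differences estimator, and let the shape class be $\F_{r,\kappa}$. We can run the proof of Theorem \ref{thm:finite}(i) on the treated clusters, while the control observations are i.i.d.\ $N(0,\varsigma^2)$ under both hypotheses, with $\varsigma$ small. The same upper bound on the maximin power results, with $K$ computed from the treated clusters alone. No number of control clusters removes this bound.

\section{Conclusion}

Under a moment bound on the cluster means, the power available for testing the mean is governed by a single effective number of clusters. We have found the limiting form of this relation for all cluster structures, and we have characterized the cluster structures that permit consistent discrimination.

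The envelope in Theorem \ref{thm:main}(i) is exact only as $\kappa\to\infty$, and the constants in the test $\varphi^*$ were chosen for the proof and are conservative. The exact maximin power for fixed $\kappa$ and $\rho$ remains open, as do the boundary levels $\alpha=a_k$ in Theorem \ref{thm:iff}.

\section{Appendix: Mathematical Proofs}

\subsection{Preliminary Results}

We write $\dd_x$ for the unit mass at $x$. We call a distribution \bi{elementary} if it is a point mass, or if it has two support points and the ratio of the larger mass to the smaller is at most $\kappa$. The first lemma is the main step of the impossibility result.

\begin{lemma}\label{lem:mix}
Let $\kappa\ge3$ and $q=1/(\kappa+1)$. For each $\pi\in(0,1]$, there is a distribution $\nu$ with the following properties.

(i) It is a finite mixture of elementary distributions with mean one. If $v$ denotes the variance of a component drawn according to the mixing weights, then
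\[
\E v\le\Big(1+\frac8\kappa\Big)\frac{1-\pi}{\pi}\quad\text{and}\quad\Var(v)\le\frac{3q}{\pi^2}\,\E v.
\]

(ii) There is a finite mixture $\tilde\nu$ of elementary distributions with mean zero such that $\nu\le\exp\big((1+1/\kappa)\pi/\kappa\big)\,\tilde\nu$ as measures.
\end{lemma}

\noindent\textbf{Proof: } Suppose first that $\pi>1-q$. Take $\nu=\dd_1$ and $\tilde\nu=(1-q)\dd_1+q\dd_{-\kappa}$. Then $v=0$ and $\nu\le(1+1/\kappa)\tilde\nu\le e^{1/\kappa}\tilde\nu$. This suffices, because $(1+1/\kappa)\pi>1$.

In the remaining cases, we construct a distribution of the form
\begin{align}\label{form}
\nu=\pi\dd_{1/\pi}+\nu_0,
\end{align}
where $\nu_0$ is a finitely supported nonnegative measure that is symmetric about zero. This form implies (ii). Indeed, $\nu_0$ is a nonnegative combination of $\dd_0$ and laws $(\dd_x+\dd_{-x})/2$, and $\pi\dd_{1/\pi}+(\pi/\kappa)\dd_{-\kappa/\pi}$ is a multiple of an elementary law with mean zero. So we may take
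\[
\tilde\nu=\frac{\nu+(\pi/\kappa)\dd_{-\kappa/\pi}}{1+\pi/\kappa}.
\]

If $q\le\pi\le1-q$, take $\nu=\pi\dd_{1/\pi}+(1-\pi)\dd_0$. This law is itself elementary, with mean one and variance $(1-\pi)/\pi$, and (i) holds with a nonrandom $v$.

Finally, let $\pi<q$. Put $x_j=(2q)^j/\pi$ for $j=0,\dots,J$, where $J$ is the first index with $x_J\le1/q$, and put $x_{J+1}=0$. Since $2q\le1/2$ and $x_0>1/q$, we have $1\le J<\infty$ and $2<x_J\le\kappa+1$. Define
\[
R_j=\frac{x_j-1}{x_{j+1}+1},\qquad j=0,\dots,J.
\]
For $j<J$, we have $qx_j>1$, and hence
\begin{align}\label{xj}
x_j-1\ge(1-q)x_j\quad\text{and}\quad x_{j+1}+1\le3qx_j.
\end{align}
It follows that $1\le\kappa/3\le R_j\le1/(2q)\le\kappa$ for $j<J$. Also $R_J=x_J-1\in[1,\kappa]$. Let $u_0=\pi$, $u_{j+1}=R_ju_j$, and
\begin{align}\label{chain}
\nu=\sum_{j=0}^J\left(u_j\dd_{x_j}+u_{j+1}\dd_{-x_{j+1}}\right)
=\pi\dd_{1/\pi}+\sum_{j=1}^Ju_j\left(\dd_{x_j}+\dd_{-x_j}\right)+u_{J+1}\dd_0.
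\end{align}
By construction,
\begin{align}\label{balance}
u_j(x_j-1)=u_{j+1}(x_{j+1}+1).
\end{align}
So each term of the first sum in (\ref{chain}) is a multiple of an elementary law with mean one, and $\int(y-1)\,d\nu(y)=0$. The second expression in (\ref{chain}) has the form (\ref{form}) and shows that $\int y\,d\nu(y)=1$. Hence $\nu$ has total mass one.

All components have the same mean, so $\E v$ is the variance of $\nu$. By (\ref{balance}), $u_jx_j\le u_0x_0=1$ for all $j$. Therefore,
\[
\E v=x_0-1+2\sum_{j=1}^Ju_jx_j^2\le x_0-1+2\sum_{j=1}^Jx_j\le x_0-1+8qx_0\le\Big(1+\frac8\kappa\Big)(x_0-1),
\]
where the last step uses (\ref{xj}). Note that $x_0-1=(1-\pi)/\pi$. The $j$-th component has variance
\[
(x_j-1)(x_{j+1}+1)\le x_0(x_1+1)\le3q/\pi^2.
\]
Thus $\Var(v)\le\E v^2\le3q\pi^{-2}\E v$. $\blacksquare$\medskip

For any $\omega>0$ and $\pi_m=\min\{1,w_m/\omega\}$, a term by term comparison gives
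\begin{align}\label{Did}
D(\omega)=\sum_mw_m^2\,\frac{1-\pi_m}{\pi_m}=\omega^2\sum_m\pi_m(1-\pi_m).
\end{align}
The next lemma measures the decrease in $D$ that results from increasing the effective number of clusters.

\begin{lemma}\label{lem:slack}
Let $\omega$, $\pi_m$ and $K=K_n(\rho)$ be as in Definition \ref{def:K}, and let $0<h<M_n-K$. Then there is $\omega'\in(0,\omega)$ such that the numbers $\pi_m'=\min\{1,w_m/\omega'\}$ sum to $K+h$. Moreover, $G=D(\omega)-D(\omega')$ satisfies
\[
D(\omega')\le GK/h\quad\text{and}\quad(\omega')^2\le G/h.
\]
\end{lemma}

\noindent\textbf{Proof: } The existence of $\omega'$ follows by continuity. Since $\pi_m'\le(\omega/\omega')\pi_m$, we have $\omega/\omega'\ge1+h/K$. The function $D(t)/t$ is nondecreasing, so $D(\omega)\ge(1+h/K)D(\omega')$. This is the first inequality. Next, $\pi_m'\ge\pi_m$ and $w_m/\pi_m\ge w_m/\pi_m'\ge\omega'$. By (\ref{Did}),
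\[
G=\sum_m\frac{w_m^2}{\pi_m\pi_m'}(\pi_m'-\pi_m)\ge(\omega')^2h.\qquad\blacksquare
\]

The following inequality is known. It combines an exponential bound of \cite{BT08} with the method of mixtures of \cite{DKL04}. We include the short proof.

\begin{lemma}\label{lem:sn}
Let $Y_1,\dots,Y_j$ be independent with mean zero and $B^2=\sum_i\E Y_i^2\in(0,\infty)$. Let $S=\sum_iY_i$ and $Q=(\sum_iY_i^2+2B^2)^{1/2}$. Then $P\{S>zQ\}\le2e^{-z^2/4}$ for all $z>0$.
\end{lemma}

\noindent\textbf{Proof: } The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It gives
\[
\E\exp\Big(\lambda S-\frac{\lambda^2}{2}\Big(\sum_iY_i^2+B^2\Big)\Big)\le1,\qquad\lambda\in\mathbf R.
\]
Integrating $\lambda$ with respect to $N(0,B^{-2})$ yields $\E[(B/Q)\exp(S^2/(2Q^2))]\le1$. By the Cauchy--Schwarz inequality, $\E\exp(S^2/(4Q^2))\le(\E Q/B)^{1/2}\le3^{1/4}$. Markov's inequality completes the proof. $\blacksquare$\medskip

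We use this to bound the trimmed sum uniformly in the variances. Treating the largest coefficients separately from the rest is a familiar device for Rademacher sums \citep{MS90}.

\begin{lemma}\label{lem:size}
Let $U_m=s_mZ_m$, $m=1,\dots,M$, where $s_m>0$ and the $Z_m$ are independent with laws in $\F_{r,\kappa}$. Let $1\le\ell<M$, and define $S_\ell$, $V$, $A$ and $\overline\alpha$ from these variables as in (\ref{stat}) and (\ref{const}). Then $P\{S_\ell>AV\}\le\overline\alpha$.
\end{lemma}

\noindent\textbf{Proof: } Relabel so that $s_1\ge\dots\ge s_M$. Put $c=r/(r-2)$ and
\[
S=\sum_{m>\ell}U_m,\quad B^2=\sum_{m>\ell}s_m^2,\quad u_m=\min\{1,s_m^2/s_\ell^2\},\quad\overline u=\sum_mu_m,\quad W_m=Z_m^2/\kappa.
\]
Then $S_\ell\le S$, $\overline u\ge\ell$, $B^2\le s_\ell^2\overline u$, and $V^2\ge\kappa s_\ell^2\sum_mu_mW_m$.

We first bound the probability that $V$ is small. For $y\ge0$,
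\[
\min\{1,cy\}\ge\frac{ry-2y^{r/2}}{r-2},
\]
because the right hand side is at most $cy$ and attains its maximum, one, at $y=1$. By (\ref{moment}), $\E W_m=1/\kappa$ and $\E W_m^{r/2}\le1/\kappa$. Hence $\E\min\{1,cW_m\}\ge1/\kappa$. By concavity, $1-\delta^y\ge(1-\delta)\min\{1,y\}$ for $y\ge0$. Since $u_m\le1$, we obtain
\[
\E\big[\delta^{cu_mW_m}\big]\le1-(1-\delta)u_m\E\min\{1,cW_m\}\le\exp\left(-(1-\delta)u_m/\kappa\right).
\]
By independence and Markov's inequality,
\begin{align}\label{smallball}
P\left\{V^2\le\frac{\delta B^2}{c}\right\}\le P\left\{\sum_mcu_mW_m\le\frac{\delta\overline u}{\kappa}\right\}\le\delta^{-\delta\overline u/\kappa}e^{-(1-\delta)\overline u/\kappa}\le e^{-\psi(\delta)\ell/\kappa}.
\end{align}

If instead $V^2>\delta B^2/c$, then $\sum_{m>\ell}U_m^2+2B^2\le3cV^2/\delta$. We have $A=z\sqrt{3c/\delta}$ with $z^2=4\log(2/\epsilon)$. So in this case $S_\ell>AV$ implies
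\[
S>z\Big(\sum_{m>\ell}U_m^2+2B^2\Big)^{1/2}.
\]
By Lemma \ref{lem:sn}, this event has probability at most $\epsilon$. Adding (\ref{smallball}) gives the result. $\blacksquare$

\subsection{Maximin Power of Tests of the Mean}\mbox{}\medskip

\noindent\textbf{Proof of Theorem \ref{thm:finite}: } (i) If $K+h<M_n$, take $\omega'$, $\pi_m'$ and $G$ from Lemma \ref{lem:slack}. Otherwise set $\pi_m'=1$ for all $m$. In both cases $\sum_m\pi_m'\le K+h$. Let $\nu_m$ and $\tilde\nu_m$ be the mixtures of Lemma \ref{lem:mix} for $\pi=\pi_m'$. Draw one component from each $\nu_m$ independently, let $v_m$ be its variance, and put $\hat D=\sum_mw_m^2v_m$. We claim that
\begin{align}\label{Dhat}
P\{\hat D\ge\rho^{-2}\}\le\frac{33K}{\kappa h^2}.
\end{align}
If $K+h\ge M_n$, then $\hat D=0$ and the claim is clear. Otherwise, Lemma \ref{lem:mix}(i), (\ref{Did}), Lemma \ref{lem:slack} and $h\ge16K/\kappa$ give
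\[
\E\hat D\le\Big(1+\frac8\kappa\Big)D(\omega')\le D(\omega')+\frac G2=\rho^{-2}-\frac G2.
\]
We have $v_m=0$ when $\pi_m'=1$, and $w_m/\pi_m'=\omega'$ when $\pi_m'<1$. Therefore,
\[
\Var(\hat D)\le\frac{3(\omega')^2}{\kappa+1}\,\E\hat D\le\frac{3(\kappa+8)}{\kappa(\kappa+1)}(\omega')^2D(\omega')\le\frac{33}{4\kappa}\cdot\frac{G^2K}{h^2}.
\]
Chebyshev's inequality yields (\ref{Dhat}).

Now consider the distributions (\ref{shock}) with $\varsigma_m=\varsigma$ for all $m$. In those of the first kind, each $\xi_m$ follows a component of $\nu_m$, so that $\mu=1$. In those of the second kind, each $\xi_m$ follows a component of $\tilde\nu_m$, so that $\mu=0$. There are finitely many of each kind, and we claim that they all belong to $\mathcal P_n(\F_{r,\kappa})$ when $\varsigma$ is small. If $\xi_m$ is constant, the standardized cluster mean is $N(0,1)$. Otherwise, the standardized version $Z$ of $\xi_m$ has $Z^2=R$ at one support point and $Z^2=1/R$ at the other, for some $R\in[1,\kappa]$. Then
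\[
\E|Z|^r=\E\big[Z^2|Z|^{r-2}\big]<\kappa^{(r-2)/2},
\]
and by continuity the standardized cluster mean satisfies (\ref{moment}) for small $\varsigma$. Under a distribution of the first kind, $\sigma_{LR}^2/n=\hat D+\varsigma^2/n$. Decreasing $\varsigma$ if necessary, we also ensure that $\Delta\ge\rho$ whenever $\hat D<\rho^{-2}$.

Let $\varphi$ have level $\alpha$, and let $b$ be the infimum of its power over $\{\Delta\ge\rho\}$. Let $g(\xi_1,\dots,\xi_{M_n})\in[0,1]$ be its conditional rejection probability given the shocks. The product measures $\bigotimes_m\nu_m$ and $\bigotimes_m\tilde\nu_m$ are mixtures of the laws of the shocks of the first and second kind, respectively. By Lemma \ref{lem:mix}(ii), with $\Lambda=\exp((1+1/\kappa)(K+h)/\kappa)$,
\[
b\,P\{\hat D<\rho^{-2}\}\le\int g\,d\bigotimes_m\nu_m\le\Lambda\int g\,d\bigotimes_m\tilde\nu_m\le\Lambda\alpha.
\]
Hence $b\le\Lambda\alpha+P\{\hat D\ge\rho^{-2}\}$, and (i) follows from (\ref{Dhat}).\medskip

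(ii) Since $\ell<K\le M_n$, Lemma \ref{lem:size} shows that $\varphi^*$ has level $\alpha$. Let $\Delta(P)\ge\rho$. The test is scale invariant, so we may assume that $\mu=1$. By $\pi_m\le w_m/\omega$, (\ref{lrv}) and (\ref{Did}),
\[
\sum_m\Var(U_m)\le\frac{\sigma_{LR}^2}{n\omega^2}\le\frac{D(\omega)}{\omega^2}=\sum_m\pi_m(1-\pi_m).
\]
As $\E U_m=\pi_m$, we conclude that
\[
\sum_m\E U_m=K,\qquad\sum_m\Var(U_m)\le K,\qquad\E V^2\le K.
\]
Put $t=\frac12\sqrt{K/\ell}$ and $W=\sum_m\min\{U_m,t\}-\ell t$. For any $I$ with $|I|\le\ell$, we have $\sum_{m\notin I}U_m\ge\sum_{m\notin I}\min\{U_m,t\}\ge W$. Thus $S_\ell\ge W$. The inequality $\min\{u,t\}\ge u-u^2/(4t)$ gives
\[
\E W\ge K-\frac{K}{4t}-\ell t=K-\sqrt{K\ell}>0.
\]
Since $u\mapsto\min\{u,t\}$ is $1$-Lipschitz, $\Var(W)\le K$. If $S_\ell\le AV$, then $|W-\E W|+AV\ge\E W$. The left hand side has $L^2$ norm at most $(1+A)\sqrt K$. By Markov's inequality,
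\[
P\{S_\ell\le AV\}\le\frac{(1+A)^2K}{(K-\sqrt{K\ell})^2}=\frac{(1+A)^2}{(\sqrt K-\sqrt\ell)^2}.\qquad\blacksquare
\]

\noindent\textbf{Proof of Theorem \ref{thm:main}: } Write $K=K_n(\rho)$, $x=K/\kappa$ and $L=\log(1/\alpha)$.

(i) Let $f(y)=\min\{1,\alpha/y\}$ for $y>0$. This function is nonincreasing and Lipschitz, and the envelope in the theorem is $f(e^{-x})$. If $x\ge L$, then $\beta_n(\rho)\le1=f(e^{-x})$. If $x<L$ and $\sqrt\kappa\ge16L$, Theorem \ref{thm:finite}(i) with $h=\sqrt\kappa$ gives
\[
\beta_n(\rho)\le\alpha\exp\big((1+1/\kappa)(x+\kappa^{-1/2})\big)+33L/\kappa.
\]
As $\kappa\to\infty$, this bound converges to $\alpha e^x=f(e^{-x})$ uniformly in $x<L$.

For the reverse inequality, fix $\delta\in(0,1/2)$ and let $\kappa\ge2/\delta$. If $x\le\delta$, the constant test gives $\beta_n(\rho)\ge\alpha\ge f(e^{-x})-(e^\delta-1)$. If $x>\delta$, take $\epsilon=\delta$ and $\ell=\lfloor(1-\delta)K\rfloor$. Then $K>\delta\kappa\ge2$, $1\le\ell<K$, and $\sqrt K-\sqrt\ell\ge\delta\sqrt K/2$. By Theorem \ref{thm:finite}(ii),
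\[
\beta_n(\rho)\ge f\left(e^{-\psi(\delta)(1-\delta)x+1/\kappa}+\delta\right)-\frac{4(1+A)^2}{\delta^3\kappa},
\]
where $A$ depends only on $r$ and $\delta$. Let $\kappa\to\infty$ and then $\delta\to0$. Since $\psi(\delta)\to1$, and $\sup_{x\ge0}|e^{-tx}-e^{-x}|\to0$ as $t\to1$, we obtain (i).\medskip

(ii) Here $L>1$. Let $c_0=1/2500$ and $x\le c_0L$. Take $h=20(x+\sqrt x)$ in Theorem \ref{thm:finite}(i). The second term of the bound is at most $33/400$. Since $\kappa\ge3$, the exponent in the first term is at most $11(x+\sqrt x)\le11(c_0+\sqrt{c_0})L\le L/4$. Hence $\beta_n(\rho)\le\alpha^{3/4}+33/400<1/2$.

Next, take $\delta=1/10$, $\epsilon=\alpha/2$ and $\ell=\lceil2\kappa\log(2/\alpha)\rceil\le4\kappa L$. Since $\psi(1/10)>1/2$, we have $\overline\alpha\le\alpha$. Also $A^2\le240Lr/(r-2)$. If $K\ge16\kappa L$, then $\sqrt K-\sqrt\ell\ge\sqrt K/2$, and Theorem \ref{thm:finite}(ii) gives
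\[
\beta_n(\rho)\ge1-\frac{4(1+A)^2}{K}\ge1-\frac{1100\,rL}{(r-2)K}.
\]
So $C_r=4000r/(r-2)$ has the required property. $\blacksquare$

\subsection{Consistent Discrimination of the Mean}

We need two auxiliary results for the proof of Lemma \ref{lem:regular}. The first removes the differences in scales and distributions from $a_k(\eta)$. For $H>0$ and $u\in\mathbf R$, the intervals $I_{j,u}=[e^{u+jH},e^{u+(j+1)H})$, $j\in\mathbf Z$, partition $(0,\infty)$. Define
\[
b_k(H)=\sup_{F\in\F}\ \sup_{u\in\mathbf R}\ \sum_jF(I_{j,u})^k.
\]

\begin{lemma}\label{lem:grid}
For every shape class, $k\ge1$ and $H>0$, we have $a_k\le\lim_{\eta\downarrow0}a_k(\eta)\le b_k(H)$.
\end{lemma}

\noindent\textbf{Proof: } The limit exists by monotonicity, and the first inequality is clear. Let $u$ be uniform on $[0,H]$. The coordinates of a given point of $T_\eta$ lie in a common interval $I_{j,u}$ with probability at least $1-\log(1+\eta)/H$. On the other hand, for each $u$, H\"older's inequality gives
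\[
\sum_j\prod_{i=1}^kP\{s_iZ_i\in I_{j,u}\}\le\prod_{i=1}^k\Big(\sum_jP\{Z_i\in I_{j,u-\log s_i}\}^k\Big)^{1/k}\le b_k(H).
\]
By Fubini's theorem, $(1-\log(1+\eta)/H)\,a_k(\eta)\le b_k(H)$. $\blacksquare$

\begin{lemma}\label{lem:atoms}
If $Z$ has a law in $\F_{4,\kappa}$, $\kappa\ge3$, then $\sum_{x>0}P\{Z=x\}^2\le p_\kappa^2$.
\end{lemma}

\noindent\textbf{Proof: } In this proof, $p=p_\kappa$ and $q=1-p$. Then $p>0.78$, $pq=1/(\kappa+3)$ and $\kappa-1=(p-q)^2/(pq)$. If no positive atom has mass above $1/2$, the sum is at most $1/2<p^2$. So suppose that $u=P\{Z=x\}>1/2$ for some $x>0$. Put $t=1-u>0$, $d=p-u$, and $v=P\{Z>0,Z\ne x\}\le t$. It suffices to show that $u^2+v^2\le p^2$.

Applying the Cauchy--Schwarz inequality to the covariances of $1\{Z=x\}$ with $Z$ and with $Z^2$, we get
\[
ux^2\le t\quad\text{and}\quad u(1-x^2)^2\le(\kappa-1)t.
\]
Write $t/u=(q/p)(1+s)$, where $s=d/(uq)>-1$. The second inequality gives
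\[
1-x^2\le\frac{p-q}{p}\sqrt{1+s}\le\frac{p-q}{p}\Big(1+\frac s2\Big),
\]
which rearranges to $t/u-x^2\le s/(2p)$. Hence
\[
0\le t-ux^2\le\frac{d}{2pq},
\]
and in particular $d\ge0$. The negative part $Z^-$ satisfies $\E Z^-\ge ux$ and $\E(Z^-)^2\le1-ux^2$. So $P\{Z<0\}\ge u^2x^2/(1-ux^2)$. Using $1-ux^2\ge u$, we find that
\[
v\le t-\frac{u^2x^2}{1-ux^2}=\frac{t-ux^2}{1-ux^2}\le\frac{d}{2pqu}.
\]
If $d\le q/3$, then $u>0.7$ and $v\le t\le4q/3$. Multiplying the two bounds on $v$ gives
\[
v^2\le\frac{2d}{3pu}\le d(p+u)=p^2-u^2.
\]
If $d>q/3$, we use that $u^2+(1-u)^2$ is increasing on $[1/2,1]$, and obtain
\[
u^2+v^2\le(p-q/3)^2+(4q/3)^2=p^2-q(6p-17q)/9\le p^2.\qquad\blacksquare
\]

\noindent\textbf{Proof of Lemma \ref{lem:regular}: } Condition (a) is assumed in (i). In (ii), it holds because $tZ+\sqrt{1-t^2}\,\varepsilon$ has fourth moment $3+t^4(\E Z^4-3)\le\kappa$.

We turn to (b). In both cases, the infimum $c$ of $\E|Z|$ over $\F$ is positive. In (i), this is because $\E|Z|$ is positive and weakly continuous on $\F$. In (ii), H\"older's inequality gives $c\ge\kappa^{-1/2}$. Let $S=\sum_is_iZ_i$, normalized so that $\sum_is_i^2=1$. Let $Z_i'$ be independent copies and $e_i$ independent random signs. By symmetrization and the inequalities of Jensen and Khintchine,
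\[
2\E|S|\ge\E\Big|\sum_ie_is_i|Z_i-Z_i'|\Big|\ge\E\Big|\sum_ie_is_i\E|Z_i-Z_i'|\Big|\ge\frac{c}{\sqrt3}.
\]
Since $\E|S|=2\E S^-\le2P\{S<0\}^{1/2}$, we get $\gamma\le1-c^2/48$.

Condition (c) is trivial for $k=1$, so let $k\ge2$. In (i), $b_k(H)\le\sup_{F\in\F}\sup_{x>0}F([x,e^Hx])$. For each continuous $F$, the inner supremum tends to zero as $H\to0$. By P\'olya's theorem, $\F$ is compact in the uniform distance between distribution functions, so this convergence is uniform in $F$. Lemma \ref{lem:grid} gives (c) with $a_k=0$.

In (ii), the standardized two-point law with mass $p_\kappa$ at its positive point has kurtosis $\kappa$, so $a_k\ge p_\kappa^k$. Given $Z$ with law $F\in\F_{4,\kappa}$ and $u\in\mathbf R$, let $\tilde Z=Z$ on $\{Z\le0\}$, and $\tilde Z=\E[Z\mid Z\in I_{j,u}]$ on $\{Z\in I_{j,u}\}$. Then $\E\tilde Z=0$, $\E\tilde Z^4\le\kappa$ and $\E\tilde Z^2\ge e^{-2H}$. So $\tilde Z$ has kurtosis at most $\kappa'=\kappa e^{4H}$, and its positive atoms have masses $F(I_{j,u})$. By Lemma \ref{lem:atoms},
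\[
b_k(H)\le b_2(H)^{k/2}\le p_{\kappa'}^k.
\]
Letting $H\to0$ in Lemma \ref{lem:grid} gives (c) with $a_k=p_\kappa^k$. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem \ref{thm:steps}: } (i) Choose $F\in\F$ and $0<z_-<z_+<\infty$ such that, for i.i.d.\ $Z_1,\dots,Z_k$ with law $F$, the event $E=\{Z_1=\dots=Z_k\in[z_-,z_+]\}$ has probability at least $a$. Write $\tau=\tau_{n,k}$ and $s=\sqrt2\rho/(z_-\sqrt n)$. In (\ref{shock}), take $\varsigma_m=1$ for $m\le k$, and $\varsigma_m=\tau^{-1/2}$ for the remaining clusters, if there are any.

Let $P_0$ be the distribution with $\xi_m=sZ_m$ for $m\le\min\{k,M_n\}$ and $\xi_m=0$ otherwise. Let $P_z$ be the distribution with $\xi_m=sz$ for all $m$. By (a), these belong to $\mathcal P_n(\F)$, and $P_0$ has mean zero. Under $P_z$ we have $\sigma_{LR}^2\le2$, so $\Delta(P_z)\ge\rho$ for $z\ge z_-$.

Given $Z_1=\dots=Z_k=z\in[z_-,z_+]$, the conditional law of $X_n$ under $P_0$ is normal with the same covariance matrix as $P_z$. The two mean vectors differ by $sz$ in $n\tau$ coordinates, each with variance $1/\tau$. Their Mahalanobis distance is therefore $sz\sqrt n\,\tau\le C\rho\tau$, where $C=\sqrt2z_+/z_-$. Let $\varphi$ have level $\alpha$ and power at least $b$ on $\{\Delta\ge\rho\}$. By the Neyman--Pearson lemma, its conditional rejection probability on $E$ is at least $\Phi(\Phi^{-1}(b)-C\rho\tau)$. Hence
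\[
\alpha\ge\E_{P_0}[\varphi]\ge a\,\Phi\left(\Phi^{-1}(b)-C\rho\tau\right),
\]
which rearranges to the claim.\medskip

(ii) By (b) and (c), we can choose $\eta>0$ with $a_k(\eta)\le a$ and an integer $J\ge1$ with $\gamma^J\le\alpha$. Let $R=n\tau_{n,k-1}=\sum_{m\ge k}n_m$. We form disjoint groups of clusters, each with at least $R/(2J)$ observations, and denote the averages of the observations in these groups by $Y_j$.

If $n_k\ge R/(2J)$, the groups are the $k$ largest clusters, and we take
\[
\varphi=(\alpha/a)\,1\{(Y_1,\dots,Y_k)\in T_\eta\}.
\]
This test has level $\alpha$ by the choice of $\eta$.

If $n_k<R/(2J)$, we form $J$ groups from the clusters $m\ge k$, adding clusters to a group until its size reaches $R/(2J)$. Each group then has fewer than $R/J$ observations, so there are enough clusters to complete all $J$ groups. We take $\varphi=1\{\min_jY_j>0\}$, a one-sided form of the convex hull method of \cite{KBW24}. Its size is at most $\gamma^J\le\alpha$.

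Let $\mu>0$ and $\vartheta=\eta/(2+\eta)$, so that $(1+\vartheta)/(1-\vartheta)=1+\eta$. In both cases, $\varphi\ge\alpha/a$ whenever $|Y_j-\mu|\le\vartheta\mu$ for all $j$. By (\ref{lrv}),
\[
\sum_j\Var(Y_j)\le\frac{4J^2}{R^2}\sum_mn_m^2\Var(\overline X_{m,n})=\frac{4J^2n\sigma_{LR}^2}{R^2}=\frac{4J^2\mu^2}{\Delta(P)^2\tau_{n,k-1}^2}.
\]
Chebyshev's inequality and a union bound give the claim with $C=4J^2/\vartheta^2$. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem \ref{thm:iff}: } By assumption, $a_{k^*}<\alpha<a_{k^*-1}$. Apply Theorem \ref{thm:steps}(ii) with $k=k^*$ and $a=\alpha$. Whenever $\tau_n>0$, it provides a test of level $\alpha$ whose power is at least $1-C/(\Delta(P)\tau_n)^2$ at every $P$ with $\mu>0$. This proves sufficiency in all three parts.

For necessity, fix $\alpha<\alpha'<a<a_{k^*-1}$. Suppose that $\limsup_n\E_{P_n}[\varphi_n]\le\alpha$ along every null sequence. Then $\varphi_n$ has level $\alpha'$ for all large $n$. Let $\rho_n>0$ be any sequence with $\liminf_n\rho_n\tau_n<\infty$. By Theorem \ref{thm:steps}(i), applied with $k=k^*-1$ at level $\alpha'$, there exist $P_n\in\mathcal P_n(\F)$ with $\Delta(P_n)\ge\rho_n$ such that
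\[
\liminf_{n\to\infty}\E_{P_n}[\varphi_n]\le\liminf_{n\to\infty}\Phi\left(\Phi^{-1}(\alpha'/a)+C\rho_n\tau_n\right)<1.
\]
This proves necessity in (iii). For (ii), take $\rho_n=\sqrt n$. For (i), suppose that $\tau_n\to0$ along a subsequence. Take $\rho_n=(\tau_n+1/n)^{-1}$ on this subsequence and $\rho_n=n$ elsewhere. Then $\Delta(P_n)\to\infty$, while the power does not converge to one. $\blacksquare$

\end{document}
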